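# Sharp Limits of Force-Sensorless Grasping by Identical Undamped Dual One-Link Flexible Arms

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This article determines how accurately two identical, undamped Euler–Bernoulli arms can hold a grasping force without measuring it. The motors are disturbed by torques of size at most κ, each sensor has a root-mean-square error of at most δκ with δ ≤ 1, and the grasp lasts a time T ≥ 1. Up to constant factors, the least worst-case peak force error over all controllers is κ min{Tδ^{1/8}, T^{11/12}δ^{1/12}} with position sensors, κ min{Tδ^{1/4}, T^{7/8}δ^{1/8}} when velocities are added, and κT^{3/4}δ^{1/4} when root strains are added too. The lower bounds allow unlimited torque. They come from disturbances that excite many modes below the sensor resolution and bring them into phase at the contact. Relay laws of amplitude 2κ attain all three rates. Moreover, if an arbitrarily small disturbance may act on the object, no controller with these sensors guarantees a finite bound on both individual contact forces, on any horizon.**

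## I. Introduction

A flexible arm at rest is a calibrated spring. Two such arms can therefore set a grasping force by setting their motor angles, which removes the need for a force sensor. A fragile object, however, is damaged by the peak of the force, and the peak depends on the vibration of the links.

Grasping by two Euler–Bernoulli arms was stabilized by boundary feedback in [2], and Timoshenko arms were treated in [3]. A single arm pressing on a wall was exponentially stabilized in [4]. Hejrati [1] added bounded uncertainties, unknown inertias and input constraints. That work replaces force control by position control, states uniform ultimate boundedness (UUB) of an energy functional, and concludes that the desired force is eventually applied. These stability theorems assume exact measurements. To our knowledge, the best force accuracy attainable with inexact ones has not been determined.

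The closest negative results are qualitative. Undamped structures cannot be exponentially stabilized by compact linear feedback [5], and small delays can destroy boundary stabilization [6]. A linear system with finitely many inputs and outputs is bounded-input bounded-output stable exactly when its impulse response is a finite measure, and exponential stability does not ensure this [7]. Dispersive equations can focus small waves into large peaks [8], and their kernels on bounded domains are very rough [9]. None of these results gives a rate that holds for every nonlinear or adaptive controller.

For the model of [1] with identical arms, the case simulated there, the contributions are the following.

1) We find the minimax peak error of the grasping force, defined as the mean of the two contact forces, for three sensor sets with root-mean-square errors. The result is sharp up to constants, jointly in the horizon and the sensor accuracy, with no logarithmic loss (Theorem 5).

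2) Relay laws attain these rates. For position or velocity sensing they use no model of the arms. Adaptation, neural networks and larger motors can thus gain only a constant factor.

3) A bound on the energy does not bound the force. Against every controller with these sensors, there is an arbitrarily small disturbance that tends to zero, barely changes the state in the energy norm, and makes the grasping force unbounded (Corollary 1). If the object is disturbed, the worst-case individual contact force is infinite on every horizon (Theorem 2).

Three known ideas are used. Hiding a response inside the sensor error is the standard way to bound the accuracy of differentiators [10]. The relay laws follow the extremal aiming principle [11]. Lemma 4 adapts the $L^4$ orthogonality argument of Fefferman and Córdoba [12].

## II. Dynamic Equations & Preliminaries

Choose units in which the length, flexural rigidity and mass density of the links equal one. Both hubs have inertia $J>0$, both tips have mass $m_0$, the object has mass $M>0$, and $m=M+2m_0$.

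All variables are deviations from the desired static grasp. Let $y_i(x,t)$ be the total displacement of link $i$, $\theta_i$ its hub angle, and $p$ the object position. The inputs are the motor torques $v_i$ and the end-effector force $u$. With primes for $x$-derivatives, equations (8)–(12) of [1] become

$$\ddot y_i+y_i''''=0,\qquad y_i(0)=y_i''(1)=0,\qquad y_i'(0)=\theta_i,\qquad y_i(1)=p, \tag{1}$$

$$J\ddot\theta_i-y_i''(0)=v_i+\Delta f_i, \tag{2}$$

$$m\ddot p-y_1'''(1)-y_2'''(1)=u+\Delta F. \tag{3}$$

The errors of the contact forces and of the grasping force are

$$f_i=(-1)^i\{m_0\ddot p-y_i'''(1)\},\qquad f=\tfrac12(f_1+f_2). \tag{4}$$

As in [1], the contacts are modeled as permanent. The system starts in the perfect grasp, so all signals vanish for $t<0$.

Let $y,\theta,v,d$ be the half-differences of $y_i,\theta_i,v_i,\Delta f_i$; for instance, $y=(y_1-y_2)/2$. This *squeezing motion* satisfies

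$$\begin{gathered}\ddot y+y''''=0,\qquad y(0)=y(1)=y''(1)=0,\qquad y'(0)=\theta,\\ J\ddot\theta=S+g,\qquad S=y''(0),\qquad g=v+d,\qquad f=y'''(1).\end{gathered}\tag{5}$$

It is independent of $u$, $\Delta F$ and the *common motion* $(y_1+y_2)/2$. Its energy obeys

$$E=\tfrac12\int_0^1(\dot y^2+y''^2)\,dx+\tfrac J2\dot\theta^2,\qquad \dot E=g\dot\theta. \tag{6}$$

*Assumption 1*: The disturbances are measurable, with $|\Delta f_i|\le\kappa$ and $|\Delta F|\le\varpi$, where $\kappa>0$ and $\varpi\ge0$.

The disturbances in our lower bounds also tend to zero, as [1] requires.

*Assumption 2*: Sensor set 0 reads $\theta_1,\theta_2,p$. Set 1 also reads their velocities. Set 2 also reads the root strains $y_i''(0)$. The error $\zeta$ of each reading satisfies
$$\|\zeta\|_*:=\sup_t\|\zeta\|_{L^2(t,t+1)}\le\varepsilon,\qquad \varepsilon>0.$$

A *controller* is any causal rule that maps readings to locally bounded inputs and for which the closed loop has a solution. It may know all parameters, including $\kappa,\varepsilon,T$. For sensor set $r$ define

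$$\mathcal R_r=\inf_{\text{controllers}}\ \sup\ \max_{0\le t\le T}|f(t)|, \tag{7}$$

where the supremum is over disturbances, sensor errors and closed-loop solutions. For $T\ge1$ and $\delta=\varepsilon/\kappa\le1$, put

$$N_0=\max\{\delta^{-1/4},(T/\delta)^{1/6}\},\quad N_1=\max\{\delta^{-1/2},(T/\delta)^{1/4}\},\quad N_2=(T/\delta)^{1/2}. \tag{8}$$

Then $1\le N_0\le N_1\le N_2$. It will turn out that $N_r$ is the mode number above which vibration can be hidden from set $r$.

Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $J$.

*Lemma 1* (Ingham–Haraux, see [13]): Let $0<\omega_0<\omega_1<\cdots$ with $\omega_{n+1}-\omega_n\to\infty$, and let $t_0>0$. For all intervals with $|I|\ge t_0$,

$$\int_I\Big|\sum_n(a_ne^{\mathrm i\omega_nt}+\tilde a_ne^{-\mathrm i\omega_nt})\Big|^2dt\asymp|I|\sum_n(|a_n|^2+|\tilde a_n|^2), \tag{9}$$

with constants depending on $t_0$ and the frequencies.

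*Lemma 2*: The function $\Theta_L(\alpha)=\sup_x\big|\sum_{n=1}^Le^{\mathrm i\pi(\alpha n^2+2xn)}\big|$ satisfies

$$\|\Theta_L\|_{L^3(0,2)}\le C\sqrt L. \tag{10}$$

*Proof.* This classical fact follows from a theorem of Fiedler, Jurkat and Körner [14], restated in [9, Theorem 2.1]: if $a,q$ are coprime and $|\alpha-a/q|\le q^{-2}$, then $\Theta_L(\alpha)\le C_0(L/\sqrt q+\sqrt q)$ with an absolute constant $C_0$.

Let $1\le A<\sqrt L$, and let $\alpha$ be irrational with $\Theta_L(\alpha)>2C_0A\sqrt L$. No continued-fraction convergent of $\alpha$ can have its denominator in $[L/A^2,LA^2]$. Hence some convergent has $q<L/A^2$ and $|\alpha-a/q|<1/(qLA^2)$. Such $\alpha$ form a subset of $(0,2)$ of measure at most $6A^{-4}$. Since $\Theta_L\le L$, integration in $A$ gives (10). ∎

Throughout, $\nu_n=\pi^2(n+\frac14)^2$.

*Lemma 3*: Let $\omega_n$, $n\ge0$, be the natural frequencies of (5), and let $z_n(t)=\int_0^te^{\mathrm i\omega_n(t-s)}g(s)\,ds$. Then

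$$S=-J\sum\omega_nb_n^2\operatorname{Im}z_n,\qquad f=\sum c_n\operatorname{Im}z_n,\qquad E=\tfrac12\sum b_n^2|z_n|^2, \tag{11}$$

where $|b_n|\asymp(n+1)^{-2}$ and, for large $n$,

$$c_n=\frac{2\sqrt2}{\pi J}\,\frac{(-1)^n}{n+1}+O(n^{-2}),\qquad \omega_n=\nu_n+\Psi(\nu_n). \tag{12}$$

Here $\Psi$ is smooth, with $\Psi(\nu)=O(\nu^{-1})$, $\Psi'(\nu)=O(\nu^{-2})$ and $\Psi''(\nu)\asymp\nu^{-3}$.

For a bounded sequence $a$, the operator $G\mapsto\sum a_n\int_0^te^{\mathrm i\omega_n(t-s)}G(s)\,ds$ has norm at most $C\|a\|_\infty$ on $L^2(0,2)$. If $g$ vanishes outside $[0,T]$, where $T\ge1$, then

$$\begin{gathered}\sup_t\|z(t)\|_{\ell^2}\le CT\|g\|_\infty,\qquad \Big\|\sum a_nz_n\Big\|_*\le CT\|a\|_\infty\|g\|_\infty,\\ \|S\|_*\le C\big(\sup_t\sqrt E+\|g\|_\infty\big).\end{gathered}\tag{13}$$

*Proof.* The eigenproblem is self-adjoint and positive, with compact resolvent, for the norm $\|\phi\|^2=\int\phi^2+J\phi'(0)^2$. With $\omega=k^2$, the eigenfunctions are
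$$\phi=\sin k(1-x)-\frac{\sin k}{\sinh k}\sinh k(1-x).$$
They satisfy $\phi''(0)=-2k^2\sin k$ and $\phi'''(1)=k^3(1+\sin k/\sinh k)$. The hub condition $Jk^4\phi'(0)=-\phi''(0)$ reads

$$\cot k=\coth k-\frac2{Jk^3}. \tag{14}$$

The difference of the two sides decreases from $+\infty$ to $-\infty$ on each interval $(n\pi,(n+1)\pi)$. So each such interval contains exactly one root $k_n$, and
$$\sqrt{\nu_n}=k_n+\frac\pi4-\operatorname{arccot}\Big(\coth k_n-\frac2{Jk_n^3}\Big)=k_n-\frac1{Jk_n^3}+O(k_n^{-6}).$$
The middle expression is a smooth function of $k_n$ whose expansion may be differentiated. Inverting it gives $\Psi(\nu)=2/(J\nu)+O(\nu^{-5/2})$ and the stated derivatives.

Put $b_n=\phi'(0)/\|\phi\|=2\sin k_n/(Jk_n^2\|\phi\|)$, where $\|\phi\|^2=\frac12+O(1/n)$. The coefficient of $\phi/\|\phi\|$ in $y$ is $b_n\omega_n^{-1}\operatorname{Im}z_n$. The dual of the upper bound in (9) is the first inequality of (13), so the modal series converges in $H^4(0,1)$. This proves (11) and (12), with $c_n=b_n\phi'''(1)/(\omega_n\|\phi\|)$.

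The operator has transfer function $\sum a_n/(s-\mathrm i\omega_n)$. This is bounded by $C\|a\|_\infty$ on $\operatorname{Re}s=1$, because $|\omega_n-\omega_j|\ge c(n-j)^2$. Plancherel's theorem gives the operator bound.

For the rest of (13), split $z_n$ on $[t,t+1]$ into its free and forced parts. Apply (9) to the first and the operator bound to the second. ∎

Splitting the sums (11) at any $N\ge1$ and using the Cauchy–Schwarz inequality gives

$$|f|\le C\big(N^{3/2}\sqrt E+N^{-1/2}\|z\|_{\ell^2}\big),\qquad |S|\le C\big(N^{1/2}\sqrt E+N^{-3/2}\|z\|_{\ell^2}\big). \tag{15}$$

For $L=1,2,4,\dots$, let $B_L=\{n:L\le n+1<2L\}$. Let $|a|_L$ be the maximum modulus of a sequence on $B_L$ plus its total variation there. The next estimate holds for all horizons, including those over which $\Psi$ changes the phases completely.

*Lemma 4*: For $T\ge1$ and either sign,

$$\Big\|\sum_{n\in B_L}(\pm1)^na_ne^{\mathrm i\omega_nt}\Big\|_{L^3(-T,T)}\le CT^{1/3}L^{1/2}|a|_L. \tag{16}$$

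The same holds with $\nu_n$ in place of $\omega_n$.

*Proof.* By Abel summation, we may take $a$ to be the indicator of an interval $A\subset B_L$. For $\nu_n$, the claim is (10) with $\alpha=\pi t$, after a shift of $n$.

For $\omega_n$, we may assume that $L$ is large. Note that $\nu_n\in\gamma\mathbb Z$ with $\gamma=\pi^2/16$. On $[\nu_{L-1},\nu_{2L}]$ we have $|\Psi|\le\gamma/8$, $|\Psi'|\le\frac12$ and $\Psi''\asymp L^{-6}$. Cut this range into consecutive disjoint intervals $I_j$ of length $\ell=L^3/\sqrt T$, the last possibly shorter. For $h$ of period $2\pi/\gamma$, with Fourier coefficients $\hat h(\xi)$, define
$$P_jh(t)=\sum_{\xi\in I_j\cap\gamma\mathbb Z}\hat h(\xi)\,e^{\mathrm i(\xi+\Psi(\xi))t}.$$
Fix a Schwartz function $W\ge0$ with $W\ge1$ on $[-1,1]$ and with Fourier transform supported in $(-\gamma/2,\gamma/2)$. Let $\|\cdot\|_{q,W}$ be the $L^q$ norm for the measure $W(t/T)\,dt/T$, and let $\|h\|_q$ be the norm over one period.

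On $I_j$, the function $\Psi$ differs from its tangent at the left endpoint by a remainder of total variation at most $CL^{-6}\ell^2=C/T$. The tangent only modulates $P_jh$ and rescales time by a factor in $[\frac12,\frac32]$. Abel summation removes the remainder at the cost of a factor $C(1+|t|/T)$, which the decay of $W$ absorbs. The M. Riesz bound on Fourier partial sums then gives
$$\|P_jh\|_{q,W}\le C\|h\|_q,\qquad q=2,4.$$

We claim that, for $q=2$ and $q=4$,

$$\Big\|\sum_jP_jh_j\Big\|_{q,W}\le C\Big(\sum_j\|h_j\|_q^2\Big)^{1/2}. \tag{17}$$

For $q=2$ the terms are orthogonal. For $q=4$, expand the fourth power. Frequencies $\xi_1,\dots,\xi_4$ contribute only if $\xi_1+\xi_2=\xi_3+\xi_4$ and
$$cL^{-6}|\xi_1-\xi_3||\xi_1-\xi_4|\le|\Psi(\xi_1)+\Psi(\xi_2)-\Psi(\xi_3)-\Psi(\xi_4)|\le\frac\gamma{2T}.$$
After possibly exchanging $\xi_3$ and $\xi_4$, this forces $|\xi_1-\xi_3|=|\xi_2-\xi_4|\le C\ell$. By Hölder's inequality, the fourth power of the left side of (17) is therefore at most
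$$2\Big(\sum_{|j-j'|\le C}\|P_jh_j\|_{4,W}\|P_{j'}h_{j'}\|_{4,W}\Big)^2,$$
which proves the claim.

Complex interpolation between $\ell^2(L^2)$ and $\ell^2(L^4)$ gives (17) for $q=3$. Apply it to $h_j=\sum_{n\in A,\ \nu_n\in I_j}(\pm1)^ne^{\mathrm i\nu_nt}$. By (10), $\|h_j\|_3^2$ is at most $C$ times the number of terms of $h_j$. These numbers add up to at most $L$. ∎

## III. Lower Bounds & Controller Design

The equations are linear, so in the proofs we take $\kappa=1$ and $\varepsilon=\delta$.

### A. Disturbances at the Roots

All the lower bounds use the following *masking argument*. Fix a controller and run it without disturbances or sensor errors. Add to this nominal trajectory the open-loop response to a disturbance, with either sign. Choose the sensor errors to cancel the added response.

The readings and inputs are then unchanged, so both trajectories solve the closed loop. At a given time, one of them has a force error at least as large as that of the added response. It suffices, therefore, to find a response that is large at the contact and small at the sensors.

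***Theorem 1.*** Let $T\ge1$, $0<\delta\le1$ and $r\in\{0,1,2\}$. Then $\mathcal R_r\ge c\,\kappa T/\sqrt{N_r}$. This holds with unlimited inputs, with $\Delta F=0$, and with smooth compactly supported $\Delta f_i$. It persists if the common motion is known exactly. For $r=2$ it also persists if the fields $y_i''(\cdot,t)$ and $\dot y_i(\cdot,t)$ are read with $L^2(0,1)$ error at most $\varepsilon$.

***Proof.*** We take $\Delta f_1=-\Delta f_2=d$, which leaves the common motion unchanged.

*Step 1 (a large force)*: Fix a real, odd, nonzero $\psi\in C_c^\infty(-1,1)$, and put $\chi(\xi)=\int\psi^{(3)}(t)\cos(\xi t)\,dt$. This is a nonzero even Schwartz function with $\chi(0)=0$. For large $N$, let
$$K_N(t)=\sum_nc_n\,\chi(\omega_n/N^2)\sin\omega_nt,\qquad I=[T/3,2T/3].$$
At least $cN$ of the coefficients have size at least $c/N$. Also $|\chi(\omega_n/N^2)|_L\le C\min\{L/N,N/L\}$.

Apply Lemma 1 to $K_N$, and apply Lemma 4 on each $B_L$ to the leading term of $c_n$. The remainder in (12) has sum $O(1/L)$ on $B_L$ and is bounded termwise. Summing over $L$,

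$$\|K_N\|_{L^2(I)}^2\ge cT/N,\qquad \|K_N\|_{L^3(I)}\le CT^{1/3}N^{-1/2}. \tag{18}$$

Let $\Sigma(s)=\operatorname{sign}K_N(T-s)$ on $I$, and $\Sigma=0$ elsewhere. Define

$$D=N^{-4}\,\psi(N^2\,\cdot)*\Sigma,\qquad d=D^{(3)}. \tag{19}$$

Then $D\in C_c^\infty(0,T)$ and $\|D^{(j)}\|_\infty\le CN^{2j-6}$ for $0\le j\le3$. By (11), Hölder's inequality and (18), the response to $g=d$ satisfies

$$f(T)=\int_I|K_N|\ \ge\ \frac{\|K_N\|_{L^2(I)}^4}{\|K_N\|_{L^3(I)}^3}\ \ge\ \frac{cT}{\sqrt N}. \tag{20}$$

*Step 2 (small readings)*: Let $S_j$, $E_j$ and $z_{n,j}$ be the responses to $g=D^{(j)}$. For $j=1,2,3$ we have $z_{n,j}=D^{(j-1)}+\mathrm i\omega_nz_{n,j-1}$, and hence
$$S_j=\dot S_{j-1}=-J\sum\omega_n^2b_n^2\operatorname{Re}z_{n,j-1}.$$
The sequence $\omega_nb_n$ is bounded. So (13) and (15) give, for all times,

$$\sqrt{E_j}+\|S_j\|_*\le CTN^{2j-8},\qquad |S_j|\le CTN^{2j-15/2}. \tag{21}$$

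Integrating $J\ddot\theta=D^{(3)}+S_3$ gives $J\dot\theta=D^{(2)}+S_2$ and $J\theta=D^{(1)}+S_1$. Therefore

$$\begin{gathered}\|\theta\|_*\le C(N^{-4}+TN^{-6}),\qquad \|\dot\theta\|_*\le C(N^{-2}+TN^{-4}),\\ \|S\|_*+\sup_t\sqrt E\le CTN^{-2}.\end{gathered}\tag{22}$$

Take $N$ to be a large constant multiple of $N_r$. By (8), every signal of set $r$ is then at most $C\delta$ in the norm of its error. Multiplying $d$ by a small constant makes it admissible and allows it to be masked. Now (20) gives the claim. ∎

*Corollary 1*: Let $\kappa,\varepsilon>0$, and fix a controller on $[0,\infty)$ with sensor set 2. There are continuous disturbances with $|\Delta f_i|\le\kappa$ and $\Delta f_i(t)\to0$, and sensor errors bounded by $\varepsilon$ at every instant, for which $\limsup_{t\to\infty}|f(t)|=\infty$. The state nevertheless stays within $\varepsilon$ of the nominal trajectory in the energy norm.

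*Proof.* Let $X$ be the space of continuous $d$ that tend to zero and whose open-loop response has
$$\|d\|_X:=\|d\|_\infty+\sup_t\big(\sqrt E+|S|\big)<\infty.$$
The response at each fixed time depends continuously on $d$ in the uniform norm. Hence $X$ is complete and each functional $d\mapsto f(T)$ is bounded.

With $N=T^{2/3}$, (20) and (21) show that this functional has norm at least $cT^{2/3}$ for large $T$. By the Banach–Steinhaus theorem, some $d\in X$ has an unbounded response $f$. Since $|\theta|+|\dot\theta|\le C\sqrt E$, a small multiple of $d$ can be masked. One of its two signs gives an unbounded closed-loop force. ∎

### B. Disturbances at the Object

***Theorem 2.*** Let $\varpi,\varepsilon,T>0$, and fix a controller with sensor set 2. The essential supremum of $|f_1|+|f_2|$ on $[0,T]$ can be made arbitrarily large, using $\Delta f_i=0$, a disturbance $\Delta F\in C_c^\infty(0,T)$ with $|\Delta F|\le\varpi$, and sensor errors bounded by $\varepsilon$ at every instant.

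***Proof.*** Here the constants may also depend on $m$ and $T$. Put $\mu=m/2$ and $\Delta F=2d$. The response is a common motion, with tip condition $\mu\ddot p-y'''(1)=d$. The norm $\|\phi\|^2$ now includes the term $\mu\phi(1)^2$.

For large $k$, the eigenfunctions have the form
$$\phi=\sin(k(1-x)+a)+Ae^{-k(1-x)}+Be^{-kx}.$$
The conditions $\phi''(1)=\phi(0)=0$ give $\phi(1)=2\sin a$, $A=\sin a+O(e^{-k})$ and $B=-\sin(k+a)+O(e^{-k})$. The tip and hub conditions become
$$(1+2\mu k)\sin a+\cos a=O(e^{-k}),\qquad \sin(k+a)-\cos(k+a)=O(k^{-3}).$$
The derivatives of the remainders obey the same bounds. Thus $a=-1/(2\mu k)+O(k^{-2})$ modulo $\pi$, and there is exactly one mode for each large $n$, with

$$\omega_n^+=\nu_n+\frac1\mu+O(n^{-1}),\qquad c_n^+:=\frac{\omega_n^+\phi(1)^2}{\|\phi\|^2}=\frac2{\mu^2}+O(n^{-1}). \tag{23}$$

For $d\in C_c^\infty(0,T)$, the modal expansion gives
$$\ddot p(T)=-\sum c_n^+\int_0^T\sin\big(\omega_n^+(T-s)\big)\,d(s)\,ds.$$
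Form $K_N$ as in Theorem 1, using $c_n^+$ and $\omega_n^+$. By (23), uniformly on $[0,T]$,
$$K_N(t)=\frac2{\mu^2}\sum_n\chi(\omega_n^+/N^2)\sin\big((\nu_n+1/\mu)t\big)+O(1).$$
Lemmas 1 and 4 give $\|K_N\|_{L^2(I)}^2\ge cN$ and $\|K_N\|_{L^3(I)}\le C\sqrt N$. As in (20), the disturbance (19) has $\|d\|_\infty\le C$ and $|\ddot p(T)|\ge c\sqrt N$.

On $[0,T]$, the energy identity bounds the positions and velocities by $C\|d\|_\infty$. The root strain obeys the same bound. Indeed, its modal coefficients $\phi''(0)\phi(1)/(\omega_n^+\|\phi\|^2)$ are $O(1/n)$, and the dual of (9) applies.

For large $N$, the disturbance $2N^{-1/4}d$ is therefore admissible and can be masked. By (3) and (4), $f_2-f_1=u+\Delta F-M\ddot p$. The added response of this difference is continuous and has size at least $cMN^{1/4}$ at time $T$. ∎

### C. Position and Velocity Feedback

Hats denote half-differences of readings, set to zero for negative times. For sensor set $r$, put $N=N_r$ and $h=N^{-2}$, and use the relay

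$$v_1=-v_2=-2\kappa\operatorname{sign}\hat w, \tag{24}$$

where

$$\hat w(t)=\frac{\hat\theta(t-h)-\hat\theta(t-2h)}h\quad(r=0),\qquad \hat w(t)=\hat{\dot\theta}(t-h)\quad(r=1). \tag{25}$$

Because of the delay, the closed loop is solved uniquely in steps of length $h$. The input $u$ and any equal additions to $v_1,v_2$ do not affect $f$, so they remain free for positioning the object.

***Theorem 3.*** Let $T\ge1$, $0<\delta\le1$ and $r\in\{0,1\}$. Under Assumptions 1 and 2, the law (24)–(25) gives $|f|\le C\kappa T/\sqrt{N_r}$ on $[0,T]$.

***Proof.*** We have $|g|\le3$, and we extend $g$ by zero after time $T$.

*Step 1 (energy)*: If $\hat w$ and $\dot\theta$ differ in sign, then $|\dot\theta|\le|\hat w-\dot\theta|$. In all cases, therefore,

$$g\dot\theta\le-|\dot\theta|+4|\hat w-\dot\theta|. \tag{26}$$

Let $\eta=T^{-1}\int_0^T|\hat w-\dot\theta|$. By (6), (26), (5) and (13),

$$E(t)+\int_0^t|\dot\theta|\le4\eta T\quad(t\le T),\qquad \|\ddot\theta\|_{L^2(0,T)}\le C\sqrt T\,\big(1+\sqrt{\eta T}\big). \tag{27}$$

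The sensor error contributes at most $C\delta/h$ to $\eta$ if $r=0$, and at most $C\delta$ if $r=1$. By (8), this bound equals $C\max\{h,h^2T\}$ in both cases. The delay and the differencing contribute at most $2h$ times the mean of $|\ddot\theta|$. Thus $\eta\le C(h+h^2T+h\sqrt{\eta T})$, and Young's inequality gives

$$\eta\le C\max\{N^{-2},TN^{-4}\}. \tag{28}$$

*Step 2 (the case $T\ge N^2$)*: Here $\sqrt E\le CTN^{-2}$ and $\|z\|_{\ell^2}\le CT$. The claim follows from (15).

*Step 3 (the case $T\le N^2$)*: Now (27) and (28) give

$$\|\dot\theta\|_{L^1(0,T)}\le CTN^{-2},\qquad \|\ddot\theta\|_{L^2(0,T)}\le C\sqrt T. \tag{29}$$

We regard the hub motion as the input. Let $Q=\frac12\{(1-x)-(1-x)^3\}$. Then $y-\theta Q$ is a clamped–pinned beam under the load $-Q\ddot\theta$. Its modes are those of Lemma 3 with $J=\infty$ in (14), $n\ge1$, and the plain $L^2$ norm. Integration by parts gives $\int Q\phi=\phi''(0)/k^4$. Hence

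$$f(t)=3\theta(t)+\sum_{n\ge1}c_n^\circ\int_0^t\sin(\omega_n^\circ s)\,\ddot\theta(t-s)\,ds, \tag{30}$$

where
$$c_n^\circ=-\frac{\phi''(0)\phi'''(1)}{k^6\|\phi\|^2}=\frac{2\sqrt2}\pi\frac{(-1)^n}{n+1}+O(n^{-2}),\qquad \omega_n^\circ=\nu_n+O(e^{-2n}).$$
By (29), $|\theta|\le CTN^{-2}$. Let $F_L$ be the part of the sum (30) with $n\in B_L$. Lemma 1, (29) and the Cauchy–Schwarz inequality give $|F_L|\le CTL^{-1/2}$. The blocks with $L>N$ therefore contribute at most $CT/\sqrt N$.

For $L\le N$, put $\tau=1/\omega^\circ_{2L}\asymp L^{-2}$ and $w(s)=\dot\theta(t-|s|)$, so that $w\in H^1(\mathbb R)$. Define
$$w_\tau(s)=\frac{w(s+\tau)-w(s-\tau)}{2\tau},\qquad H_L(s)=\sum_{n\in B_L}c_n^\circ\,\frac{\tau\omega_n^\circ}{\sin\tau\omega_n^\circ}\,\sin\omega_n^\circ s.$$
The average of $H_L$ over $[s-\tau,s+\tau]$ is the kernel of $F_L$. That kernel and $\dot w$ are both odd, so $F_L=-\frac12\int H_Lw_\tau$.

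The function $w_\tau$ is supported in $[-2T,2T]$. By (29), $\|w_\tau\|_1\le CL^2TN^{-2}$ and $\|w_\tau\|_2\le C\sqrt T$. Consequently,
$$\|w_\tau\|_{3/2}\le\|w_\tau\|_1^{1/3}\|w_\tau\|_2^{2/3}\le C(TL/N)^{2/3}.$$

In $H_L$, the factor $\tau\omega_n^\circ/\sin\tau\omega_n^\circ$ is bounded and monotone. Replacing the phases $\omega_n^\circ s$ by $\nu_ns$ changes $H_L$ on $[-2T,2T]$ by at most
$$CL^{-1}\sum_n\min\{1,Te^{-2n}\}\le CL^{-1}\log2N.$$
Lemma 4 now gives $\|H_L\|_{L^3(-2T,2T)}\le CT^{1/3}(L^{-1/2}+L^{-1}\log2N)$. By Hölder's inequality,
$$|F_L|\le CTN^{-2/3}\big(L^{1/6}+L^{-1/3}\log2N\big).$$
The sum over dyadic $L\le N$ is at most $CT/\sqrt N$. ∎

### D. Strain Feedback

With strain gauges, the relay should act on a stronger functional than the energy. Put $\beta_n=\omega_nb_n^2\asymp(n+1)^{-2}$ and

$$V=\tfrac12\sum\beta_n|z_n|^2,\qquad \sigma=\sum\beta_n\operatorname{Re}z_n,\qquad\text{so that}\quad \dot V=g\sigma. \tag{31}$$

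***Theorem 4.*** Let $T\ge1$ and $0<\delta\le1$. There is a causal linear estimate $\tilde\sigma$ of $\sigma$, built from sensor set 2 and the model (5), with the following property. Under Assumptions 1 and 2, the relay (24) with $\hat w(t)=\tilde\sigma(t-N_2^{-2})$ gives $|f|\le C\kappa T/\sqrt{N_2}$ on $[0,T]$.

***Proof.***

*Step 1 (the estimate)*: Fix an integer $j\ge0$. On $[j-1,j+1]$, let $G(t)=J\dot\theta(t)-\int_{j-1}^tS$, so that $\dot G=g$. The readings give a causal estimate $\hat G$ with $L^2$ error at most $C\delta$.

We have $\frac d{dt}(z_n-G)=\mathrm i\omega_n(z_n-G)+\mathrm i\omega_nG$. Hence, for some $a\in\ell^2$,

$$\sigma-\frac{\mathrm iS}J=\sum\beta_nz_n=\sum a_ne^{\mathrm i\omega_nt}+\mathcal AG, \tag{32}$$

where
$$\mathcal AG(t)=G(t)\sum\beta_n+\mathrm i\sum\omega_n\beta_n\int_{j-1}^te^{\mathrm i\omega_n(t-s)}G(s)\,ds.$$
By Lemma 3, $\mathcal A$ is causal and bounded on $L^2(j-1,j+1)$.

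By Lemma 1, the real-linear map $a\mapsto\operatorname{Im}\sum a_ne^{\mathrm i\omega_nt}$ from $\ell^2$ into $L^2(j-1,j)$ has a left inverse that is bounded uniformly in $j$. Let $\hat a$ be the image of $-\hat S/J-\operatorname{Im}\mathcal A\hat G$ under this inverse. The imaginary part of (32) shows that $\|\hat a-a\|_{\ell^2}\le C\delta$.

On $[j,j+1)$, set $\tilde\sigma=\operatorname{Re}\big(\sum\hat a_ne^{\mathrm i\omega_nt}+\mathcal A\hat G\big)$. Then $\|\tilde\sigma-\sigma\|_{L^2(j,j+1)}\le C\delta$.

*Step 2 (the force)*: Write $N=N_2$. Since $\dot\sigma=g\sum\beta_n-\sum\omega_n\beta_n\operatorname{Im}z_n$, (13) bounds the mean of $|\dot\sigma|$ on $[0,T]$ by $CT$. The delay is $\delta/T$, so $\int_0^T|\hat w-\sigma|\le C\delta T$.

Inequality (26) holds with $\sigma$ in place of $\dot\theta$. Thus $V\le C\delta T=CT^2N^{-2}$. Splitting (11) at $N$ gives
$$|f|\le C\big(N^{1/2}\sqrt V+N^{-1/2}\|z\|_{\ell^2}\big)\le CT/\sqrt N.\qquad∎$$

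### E. The Minimax Rates

***Theorem 5.*** For the identical arms (1)–(4), under Assumptions 1 and 2, let $T\ge1$ and $0<\delta=\varepsilon/\kappa\le1$. Then

$$\begin{aligned}\mathcal R_0&\asymp\kappa\min\{T\delta^{1/8},\ T^{11/12}\delta^{1/12}\},\\ \mathcal R_1&\asymp\kappa\min\{T\delta^{1/4},\ T^{7/8}\delta^{1/8}\},\\ \mathcal R_2&\asymp\kappa\,T^{3/4}\delta^{1/4}.\end{aligned}\tag{33}$$

The constants depend only on $J$. The same rates hold under any input constraint that allows $|v_i|\le2\kappa$.

***Proof.*** Theorems 1, 3 and 4 give $\mathcal R_r\asymp\kappa T/\sqrt{N_r}$. Substitute (8). ∎

*Remark 1*: Suppose the sensor errors must be at most $\varepsilon$ at every instant. The upper bounds are unchanged. By the second inequality of (21), Theorem 1 holds with $N_0,N_1,N_2$ replaced by
$$\max\{\delta^{-1/4},(T/\delta)^{2/11}\},\qquad \max\{\delta^{-1/2},(T/\delta)^{2/7}\},\qquad (T/\delta)^{2/3}.$$
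So (33) remains sharp for $r=0$ when $T\le\delta^{-3/8}$, and for $r=1$ when $T\le\delta^{-3/4}$. For such errors we do not determine the exact rate in the other cases.

*Remark 2*: The laws of [1] also use the tip shears and their rates. Their sums belong to the common motion and are covered by Theorem 1. The individual shears enter the neural network of [1]. By (5), their half-difference is $f$, so reading them amounts to measuring the force and falls outside Assumption 2. An exact strain rate also falls outside it. A rate computed from a gauge of finite accuracy is covered.

## IV. Numerical Illustration

Let $F$ be the tolerated peak error, and suppose that $\Phi=F/\kappa$ exceeds a constant depending on $J$. Inverting (33) gives the order of the longest time for which the tolerance can be guaranteed.

Table I. Guaranteed holding time, and the scale $N_r$ for $\delta=10^{-2}$, $T=100$

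| Sensors | Order of the holding time | $N_r$ |
|---|---|---|
| Positions | $\max\{\Phi\delta^{-1/8},\ \Phi^{12/11}\delta^{-1/11}\}$ | 4.6 |
| Positions, velocities | $\max\{\Phi\delta^{-1/4},\ \Phi^{8/7}\delta^{-1/7}\}$ | 10 |
| Positions, velocities, strains | $\Phi^{4/3}\delta^{-1/3}$ | 100 |

For the links of [1], the time unit is $l^2\sqrt{\rho/EI}\approx27$ ms, so $T=100$ is about 2.7 s. The table evaluates the formulas only; the constants in (33) have not been computed.

The scale $N_r$ indicates how many modes must be nearly undamped for the lower bound to apply to a physical gripper. For position sensing that number is small. For strain sensing it is large, and material damping, which the model of [1] omits, can be expected to matter first.

## Conclusion

For identical undamped arms with root-mean-square sensor errors, (33) gives the best accuracy of force-sensorless grasping up to constants. On a fixed horizon, the peak force error decreases only as the eighth root of the position sensor error. With each of the three sensor sets it grows without bound in time, and a bound on the energy does not prevent this. Saturated relays already attain the optimal rates. A guarantee valid for all time requires further sensors, further assumptions on the disturbances or errors, or a different link model. Unequal and damped arms are not treated here.
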